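# A DICHOTOMY FOR MAXIMUM QUADRATIC ASSIGNMENT ON HEREDITARY GRAPH CLASSES UNDER NONUNIFORM GAP-ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H$ be a digraph on $n$ vertices, called the pattern. In the maximum quadratic assignment problem (MAX QAP) with pattern $H$, one seeks a heaviest copy of $H$ in a complete digraph on $n$ vertices with nonnegative arc weights. Special cases include MAX DICUT with given sizes of parts, the maximum traveling salesman problem, and DENSEST $k$-SUBGRAPH. We define an easily computed parameter $\kappa(H)$ and give a polynomial-time algorithm with ratio $1/(72\kappa(H))$. Assuming nonuniform Gap-ETH at all large input lengths, we prove that a hereditary class of undirected patterns admits a constant-factor approximation if and only if $\kappa$ is bounded on it. On every other hereditary class of undirected patterns, the order $1/\kappa$ is best possible. Under the same hypothesis we classify all hereditary classes of directed patterns when the weights form a circulation, and all families of directed patterns with given sizes of parts when the weights are arbitrary. The main tool is a reduction that plants any prescribed spanning graph of small maximum degree.

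**Key words.** approximation algorithm, quadratic assignment, given sizes of parts, hereditary class, hardness of approximation

**AMS subject classifications.** 68W25, 68Q17, 05C85, 90C27

## 1. Introduction.

Let $H$ be a loopless digraph with $n$ vertices and arc set $A(H)$. Let $w$ assign nonnegative weights to the ordered pairs of distinct elements of an $n$-element set $V$. MAX QAP with *pattern* $H$ asks for a bijection $\pi:V(H)\to V$ maximizing
$$\sum_{ab\in A(H)} w_{\pi(a)\pi(b)} .$$
Both $H$ and $w$ belong to the input. We identify an undirected graph with the digraph that has two opposite arcs for each edge, and we write $H^s$ for the undirected graph underlying $H$. A class of patterns is *hereditary* if it is closed under deleting vertices.

When $H$ consists of all arcs from a set of $p$ vertices to its complement, the problem is MAX DICUT with given sizes of parts. Ageev, Hassin, and Sviridenko [AHS01] found a 0.5-approximation for it, although both the greedy algorithm and direct pipage rounding fail to give any constant. Constant factors are also known for complete bipartite and multipartite patterns [AS99, HR00], for star forests [AHRS04], and for symmetric patterns obeying the triangle inequality [ArHS01, NS09]. On the other hand, a clique together with isolated vertices gives DENSEST $k$-SUBGRAPH, which has no constant-factor approximation under the exponential time hypothesis [Ma17]. For unrestricted symmetric instances, Makarychev, Manokaran, and Sviridenko [MMS14] obtained ratio $\Omega(n^{-1/2})$, improving on [NS09]. They also excluded ratio $2^{-\log^{1-\varepsilon}n}$ unless NP has randomized quasi-polynomial algorithms.

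These results treat one family of patterns at a time. We ask which families admit a constant factor at all. The answer is expressed through the out-degrees $d^+$ and in-degrees $d^-$ of the pattern. Call an arc $ab$ of $H$ *$k$-light* if
$$d^+(a)<n/k,\qquad d^-(b)<n/k,\qquad \min\{d^-(a),d^+(b)\}<n/k. \tag{1.1}$$
In an undirected pattern this just says that both ends have degree below $n/k$. Recall that a graph is *$k$-degenerate* if each of its nonempty subgraphs has a vertex of degree at most $k$. Let $\kappa(H)$ be the least positive integer $k$ for which at least one of the following holds:

*density condition:* $H$ has at least $n^2/k$ arcs;

*sparsity condition:* the $k$-light arcs, with directions ignored, form a $k$-degenerate graph.

Each condition remains true when $k$ increases. Directed cuts and complete multipartite graphs have $\kappa\le2$. The parameter is also bounded on tournaments, planar graphs, graphs of bounded degree, and graphs of bounded independence number. It is unbounded on threshold graphs, on disjoint unions of cliques, and on hypercubes.

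We show that every instance can be approximated within $1/(72\kappa(H))$ (Theorem 2.3). Our main result is the converse (Theorem 5.2). It assumes the nonuniform gap exponential time hypothesis, stated in section 3. *If $\kappa$ is unbounded on a hereditary class of undirected patterns, then no polynomial-time algorithm achieves a constant ratio on that class, or even a ratio of larger order than $1/\kappa$.*

Section 6 carries this over to directed patterns under the same hypothesis. For circulation weights, a case singled out in [AHS01], we classify all hereditary classes. For arbitrary weights we classify, among others, all problems with given sizes of parts, with no bound on the number of parts. One type of hereditary directed class remains unresolved, and we describe it at the end.

The difficulty is that the reduction cannot design the pattern. The class may consist of induced subgraphs of some unknown graphs of large girth, with no small dense pieces, and the host has no more vertices than the pattern. Theorem 4.1 overcomes this. It says that for *every* graph $H$ whose maximum degree is at most a small power of $n$, it is hard to tell hosts that contain $H$ from hosts that share only subgraphs of bounded degeneracy with $H$.

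The closest earlier work is the following. Our starting point is the biclique counting argument of Manurangsi [Ma17], combined with subsampling as in Chalermsook et al. [CCK20]. Section 3 is a variant of their proofs. The reduction in [MMS14] also uses a randomized label-extended graph and a union bound over embeddings, but it constructs its own pattern. Manurangsi, Rubinstein, and Schramm [MRS21] proved tight parameterized lower bounds for DENSEST $k$-SUBGRAPH from an average-case planted clique hypothesis. Jansen and Marx [JM15] studied classifications over hereditary pattern classes for exact subgraph problems. Romero, Wrochna, and Živný [RWZ23] studied how the constraint graph governs the approximability of constraint satisfaction problems.

## 2. Algorithm ASSIGN.

The algorithm runs a few simple procedures and keeps the best result. The first handles *out-star forests*, that is, unions of vertex-disjoint stars whose arcs leave the centers. This is a directed form of the star packing problem of [AHRS04], and the charging argument is the usual one for the greedy algorithm [FNW78].

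LEMMA 2.1. *If the arcs of $H$ form an out-star forest, then a solution of weight at least $1/12$ of the optimum can be found in polynomial time.*

*Proof.* Let the stars have $s_1,\dots,s_q$ leaves. We maintain at most one parent for each $y\in V$. Let $p(y)$ be the weight of the arc from this parent to $y$, or $0$ if there is none.

In each of $q$ rounds, choose an unused index $i$, a vertex $v$ not yet chosen as a center, and a set $L\subseteq V\setminus\{v\}$ with $|L|\le s_i$ so as to maximize the gain $\sum_{y\in L}(w_{vy}-p(y))$. Then make $v$ the parent of every $y\in L$. No $p(y)$ ever decreases, and the final sum $P=\sum_y p(y)$ equals the total gain.

Let star $i$ have center $v_i^*$ and leaf set $L_i^*$ in an optimal solution. Consider the first round that uses the index $i$ or the center $v_i^*$. Its gain is at least $\sum_{y\in L_i^*}(w_{v_i^*y}-p(y))$, where $p$ has its final values. Each round is considered for at most two stars, and the sets $L_i^*$ are disjoint. Hence $2P\ge \mathrm{OPT}-P$.

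Now find a directed cut containing at least a quarter of the weight of the parent arcs. The parent arcs in this cut form vertex-disjoint stars that fit into distinct stars of $H$. Extending this partial assignment to a bijection gives weight at least $P/4\ge\mathrm{OPT}/12$. □

Let $D^+(h)$ be the sum of the $h$ largest weighted out-degrees in $(V,w)$, and define $D^-(h)$ likewise for in-degrees.

LEMMA 2.2. *If $H$ has $h$ vertices of out-degree at least $n/k$, then a solution of weight at least $D^+(h)/(8k)$ can be found in polynomial time.*

*Proof.* Let $a_1,\dots,a_h$ be these vertices, and let $v_1,\dots,v_h\in V$ have the largest weighted out-degrees. For each $i$, pin $a_i$ to $v_i$ with probability $1/2$, using 3-wise independent coins. Complete the bijection uniformly at random.

Fix $i$, an out-neighbor $b$ of $a_i$, and $y\ne v_i$. With probability at least $1/8$, the vertex $a_i$ is pinned while neither $b$ nor $y$ is. Given this, $\pi(b)=y$ with probability at least $1/n$. Summing over $i$, $b$, and $y$ bounds the expected weight as claimed. To derandomize, enumerate a polynomial-size sample space for the coins and complete each bijection by conditional expectations. □

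Both lemmas remain true with all directions reversed.

THEOREM 2.3. *MAX QAP has a deterministic polynomial-time algorithm whose ratio on every pattern $H$ is at least $1/(72\kappa(H))$.*

*Proof.* Put $k=\kappa(H)$. Under the density condition, a random bijection collects at least a $1/k$ fraction of the total weight in expectation. Conditional expectations then finish the proof.

Assume the sparsity condition. The graph of light arcs is a union of $k$ forests. Root them, and divide the arcs of each forest by their direction and by the parity of the depth of the parent. This splits the light arcs into $4k$ out-star or in-star forests. Set
$$O=\{a:d^+(a)\ge n/k\},\qquad I=\{a:d^-(a)\ge n/k\}.$$
Algorithm ASSIGN applies Lemma 2.1 to each star forest, Lemma 2.2 to $O$, and the reversed Lemma 2.2 to $I$. Let $S$ be the largest weight found.

In an optimal solution the light arcs carry weight at most $4k\cdot12S$. Every other arc has its tail in $O$, has its head in $I$, or goes from $I$ to $O$. These three groups carry at most
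$$D^+(|O|),\qquad D^-(|I|),\qquad \min\{D^+(|I|),D^-(|O|)\},$$
respectively. The first two numbers are at most $8kS$. The third is at most the first if $|I|\le|O|$, and at most the second otherwise. Thus $\mathrm{OPT}\le48kS+24kS$. □

## 3. Cliques versus biclique-free graphs.

A circuit *separates* two sets of inputs if it accepts every member of the first and rejects every member of the second. We use the following form of the hypothesis of Dinur [Di16] and Manurangsi and Raghavendra [MR17].

*Nonuniform Gap-ETH.* There are constants $D\ge1$, $0<\varepsilon\le1$, and $\beta>0$ for which the following holds for all sufficiently large $m$. Among 3-CNF formulas with $m$ variables, each occurring in at most $D$ clauses, no circuit of size $2^{\beta m}$ separates the satisfiable formulas from those in which every assignment falsifies at least $\varepsilon m$ clauses.

Bounding the occurrences is the standard normalization of formulas with linearly many clauses [PY91]. We speak of circuits and of all large $m$ because a hereditary class need not be decidable, and its difficult members may have widely spaced orders.

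Randomized reductions may be used freely. A bounded-error circuit becomes deterministic if we take the majority of linearly many copies and fix their coins. "With high probability" means with probability $1-o(1)$. A graph is *$K_{t,t}$-free* if it has no $K_{t,t}$ subgraph, induced or otherwise.

LEMMA 3.1. *Assume nonuniform Gap-ETH. For every $c\ge1$ there are an integer $t$ and $0<\delta\le1$ such that, for all large $N$, no circuit of size $N^c$ separates the $N$-vertex graphs having a clique of size at least $N^\delta$ from the $K_{t,t}$-free ones.*

*Proof.* Choose a rational $p\in(0,1)$ with $4p(c+4)<\beta\ln2$, and set
$$\lambda=\frac{p^3\varepsilon}{6D},\qquad t=\lceil 6/\lambda\rceil,\qquad \delta=\frac{\lambda}{10p},\qquad m=\Big\lfloor\frac{\ln N}{2p}\Big\rfloor .$$
Take a formula with $m$ variables. Give each partial assignment that sets $j$ variables the mass $\mu=p^j(1-p)^{m-j}$. The total mass is $(1+p)^m$, and the restrictions of any one full assignment have total mass 1. Call a partial assignment *valid* if it falsifies no clause.

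Draw $N_0=\lceil(1+p)^me^{\lambda m/4}\rceil\le N$ partial assignments independently, with probabilities proportional to $\mu$. Join two draws if both are valid and they agree on the variables that both set. Add isolated vertices to reach order $N$.

Suppose the formula is satisfiable. The draws that are restrictions of a fixed satisfying assignment form a clique. Their number is binomial with mean at least $e^{\lambda m/4}$, so it is at least $N^\delta$ with high probability.

Suppose instead that every assignment falsifies at least $\varepsilon m$ clauses. Given a biclique, let $P_i,Q_i\subseteq\{0,1\}$ be the sets of values that its two sides give to variable $i$. For each $i$, either $P_i$ and $Q_i$ are the same singleton or one of them is empty. There are at most $16^m$ systems $(P,Q)$ with this property. Fix one. Let $X_P$ be the set of valid partial assignments that use only values allowed by $P$, and define $X_Q$ likewise. We claim that
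$$\mu(X_P)\,\mu(X_Q)\le e^{-\lambda m}. \tag{3.1}$$

Let $U$ be the set of variables for which $P_i=Q_i$ is a singleton. If validity is ignored, the left side of (3.1) becomes
$$\prod_i(1-p+p|P_i|)(1-p+p|Q_i|).$$
The factors with $i\in U$ equal 1, and the others are at most $1-p^2$. This proves (3.1) when at least $\varepsilon m/(2D)$ variables lie outside $U$.

Otherwise, the common assignment on $U$ falsifies at least $\varepsilon m/2$ clauses whose variables all lie in $U$. At least $\varepsilon m/(6D)$ of these clauses are pairwise variable-disjoint. A member of $X_P$ must leave a variable unset in each of them. Each such clause therefore contributes a further factor of at most $1-p^3$, and (3.1) follows.

The expected number of copies of $K_{t,t}$ is thus at most
$$\Big(\frac{N_0}{(1+p)^m}\Big)^{2t}16^me^{-\lambda mt}\le4^t\,16^me^{-3m}=o(1).$$
A separating circuit of size $N^c$ would now yield one for the formulas of size at most $N^{c+4}<2^{\beta m}$, contrary to the hypothesis. □

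## 4. Planting a prescribed spanning graph.

A *common subgraph* of two graphs is a graph isomorphic to a subgraph of each. In the next theorem, the constants do not depend on $H$.

THEOREM 4.1. *Assume nonuniform Gap-ETH. For every $c\ge1$ there are $T$, $n_0$, and $0<\gamma\le1/2$ with the following property. Let $H$ be any graph with $n\ge n_0$ vertices and maximum degree $\Delta\le n^\gamma$. Then no circuit of size $n^c$ separates these two kinds of $n$-vertex graphs $W$:*

(i) *$W$ contains a copy of $H$;*

(ii) *every common subgraph of $H$ and $W$ is $T$-degenerate.*

*Proof.* Put $N=\lfloor n^{1/4}\rfloor$. We reduce from the problem in Lemma 3.1. The reduction has circuits of size $n^{c_0}$ for an absolute constant $c_0\ge1$, so we take $t$ and $\delta$ from that lemma for the exponent $5(c+c_0)$.

By the Kővári–Sós–Turán theorem [KST54], a $K_{t,t}$-free graph on $s$ vertices has $O(s^{2-1/t})$ edges. Hence we can fix $r$ such that every $K_{t,t}$-free graph on at most $10r$ vertices has fewer than $r^2$ edges. Set
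$$\alpha=\delta/20,\qquad Q=\lceil n^\alpha\rceil,\qquad T=\lceil8r/\alpha\rceil,\qquad\gamma=\alpha/(8T).$$
Given an $N$-vertex graph $G$, construct $W$ in three steps, using independent randomness.

*Lifting.* Fix a coloring $\chi$ of $H$ with $\Delta^2+1$ colors in which vertices at distance one or two have different colors. Color the vertices of $G$ independently and uniformly with the same colors, and call this coloring $\psi$. The vertices of the graph $\widehat G$ are the pairs $(u,a)\in V(H)\times V(G)$ with $\chi(u)=\psi(a)$. Two pairs $(u,a)$ and $(v,b)$ are adjacent when $uv\in E(H)$ and $ab\in E(G)$.

*Folding.* Let $Z$ be a set of size $nQ$, and let $h:V(\widehat G)\to Z$ be a uniformly random map. Join two distinct elements of $Z$ if they are the images of the ends of an edge of $\widehat G$. Call the resulting graph $W_0$.

*Sampling.* Choose a uniformly random $n$-element set $R\subseteq Z$, and output $W=W_0[R]$.

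We show that, with high probability, a large clique in $G$ leads to (i), while $K_{t,t}$-freeness leads to (ii).

*The clique case.* Let $K$ be a clique of $G$ with $|K|\ge N^\delta\ge n^{4\alpha}$. By the Chernoff bound, with high probability every color occurs at least $n^{2\alpha}$ times on $K$. Fix such a coloring $\psi$, and fix $R$. For $u\in V(H)$ put
$$R_u=R\cap\{h(u,a):a\in K,\ \psi(a)=\chi(u)\}.$$
Adjacent vertices of $H$ have different colors and so use different vertices of $K$. Therefore any system of distinct representatives of the sets $R_u$ is a copy of $H$ in $W$.

If Hall's condition fails, then for some $j$ there are $j$ sets $R_u$ that all miss the same $n-j+1$ elements of $R$. Put $i=\min\{j,n-j+1\}$. There are at most $n^{2i}$ choices of these vertices and elements. For each choice, the probability of the event is at most
$$\exp\Big(-\frac{n^{2\alpha}j(n-j+1)}{nQ}\Big)\le\exp\Big(-\frac{n^{2\alpha}i}{2Q}\Big)\le n^{-4i}.$$
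The sum over all $j$ and all choices is $o(1)$, so (i) holds with high probability.

*The biclique-free case.* Let $G$ be $K_{t,t}$-free. The projection $(u,a)\mapsto a$ is a homomorphism from $\widehat G$ to $G$, and it is injective on each neighborhood. Indeed, if $(v,b)$ and $(v',b)$ have a common neighbor, then $v$ and $v'$ have the same color and a common neighbor in $H$, whence $v=v'$. It follows that $\widehat G$ is $K_{t,t}$-free and has maximum degree at most $N$. It has at most $nN$ vertices.

We next show that $W_0$ is $K_{r,r}$-free with high probability. Given a $K_{r,r}$ in $W_0$, choose a preimage of each of its edges. This gives a subgraph of $\widehat G$ with $r^2$ edges and no isolated vertices, on which $h$ takes only $2r$ values. By the choice of $r$, its order $\sigma$ satisfies $10r<\sigma\le2r^2$.

Such a subgraph has at most $\sigma/2$ components. Its vertices can therefore be listed so that all but at most $\sigma/2$ of them have an earlier neighbor. Hence the number of possible vertex sets is $O(n^{\sigma/2}N^\sigma)=O(n^{3\sigma/4})$, with constants depending only on $r$. The probability that $h$ takes at most $2r$ values on a fixed $\sigma$-element set is $O(n^{2r-\sigma})$. The probability that $W_0$ contains $K_{r,r}$ is thus at most
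$$\sum_{10r<\sigma\le2r^2}O(n^{2r-\sigma/4})=o(1).$$

Fix a $K_{r,r}$-free $W_0$. If (ii) fails, then $W$ contains a copy of a subgraph $F$ of $H$ with minimum degree at least $T$. Take $F$ minimal. Then $F$ is connected, and each of its edges has an end of degree exactly $T$. So if $F$ has $s$ vertices, then $s>T$ and $F$ has at most $Ts$ edges. Such a subgraph is traced out by a walk of length $2Ts$. The number of candidates for $F$ with $s$ vertices is therefore at most
$$n\Delta^{2Ts}. \tag{4.1}$$

Fix a candidate $F$. In a random ordering of $V(F)$, each vertex has fewer than $r$ earlier neighbors with probability at most $r/T$. Choose an ordering with at most $rs/T$ such vertices, and embed $F$ in $W_0$ in this order. Each of these exceptional vertices has at most $nQ\le n^2$ possible images. Every other vertex must go to a common neighbor of $r$ distinct vertices, and so has fewer than $r$ possible images. The number of embeddings is at most
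$$(rn^{2r/T})^s. \tag{4.2}$$

Each embedding has its image in $R$ with probability at most $Q^{-s}$. For large $n$, each of $\Delta^{2T}$, $n^{2r/T}$, and $r$ is at most $n^{\alpha/4}$. By (4.1) and (4.2), the probability that (ii) fails is at most
$$\sum_{s>T}n\Big(\frac{\Delta^{2T}rn^{2r/T}}{Q}\Big)^s\le\sum_{s>T}n^{1-\alpha s/4}=o(1).$$

Thus a circuit of size $n^c$ separating (i) from (ii) would contradict Lemma 3.1. □

By the *ratio of an algorithm on $H$* we mean its worst ratio over all weight functions. Let $e(H)$ be the number of edges of $H^s$, and let $v(H)$ be the number of its nonisolated vertices.

COROLLARY 4.2. *Assume nonuniform Gap-ETH, and consider a polynomial-time algorithm for MAX QAP on any class of directed or undirected patterns. There are $T$, $n_0$, and $0<\gamma\le1/2$ such that the following holds. If a member $H$ has $n\ge n_0$ vertices and $H^s$ has maximum degree between 1 and $n^\gamma$, then the ratio on $H$ is at most $2Tv(H)/e(H)$. This is so even for symmetric 0–1 weights.*

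*Proof.* Use the adjacency matrix of $W$ as the weight function. The optimum is at least $e(H)$ in case (i) and at most $2Tv(H)$ in case (ii). If the ratio were larger than stated, hardwiring $H$ into the algorithm and evaluating its output would separate the two cases. The size of this circuit is $n^c$, with $c$ depending only on the algorithm. □

This bound and those below extend to randomized algorithms after doubling the constants. Indeed, solution values are at most $n^2$, so an expected value of at least twice a threshold $\tau\ge1$ means that $\tau$ is exceeded with probability at least $n^{-2}$.

Two cases are worth noting, both under nonuniform Gap-ETH. First, for *every* sequence of $d$-regular patterns with $1\le d\le n^{o(1)}$, the ratio $\Omega(1/d)$ of Theorem 2.3 has the best possible order. Second, let $H$ be $K_k$ with isolated vertices, where $k$ is fixed and $n$ grows. Theorem 4.1 then shows that DENSEST $k$-SUBGRAPH cannot be approximated within a factor $o(k)$ in time $f(k)n^{O(1)}$. This was proved in [MRS21] under a planted clique hypothesis, whereas [CCK20] excluded factors $k^{o(1)}$ under Gap-ETH.

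## 5. The structure of classes with unbounded κ.

Corollary 4.2 needs patterns whose maximum degree is small and whose nonisolated vertices have large average degree. We show that every hereditary class of graphs with unbounded $\kappa$ contains them.

We shall use the following consequence of Turán's theorem.

*Padding observation.* If a digraph on $n\ge k$ vertices has fewer than $n^2/k$ arcs, then any set of at least $n/2$ vertices contains an independent set of size at least $k/10$.

Indeed, the underlying graph on such a set has average degree at most $4n/k$.

THEOREM 5.1. *Let $\mathcal H$ be a hereditary class of graphs on which $\kappa$ is unbounded, and let $0<\gamma\le1/2$. There is $0<\theta\le1$ such that, for every sufficiently large integer $d$, the class contains graphs $H$ of arbitrarily large order $n$ that are $2d$-degenerate, have maximum degree at most $n^\gamma$, and satisfy $e(H)\ge\theta d\,v(H)>0$.*

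*Proof.* For each $k$ choose $H_k\in\mathcal H$ with $\kappa(H_k)>k$. Its order $n_k$ exceeds $k$, and it has fewer than $n_k^2/k$ arcs. Its vertices of degree below $n_k/k$ induce a graph $L_k$ that is not $k$-degenerate.

Write $e(X)$ for the number of edges inside a vertex set $X$. A *core* is an inclusion-minimal nonempty set $X\subseteq V(L_k)$ with $e(X)\ge d|X|$. Cores exist once $k\ge2d$. Deleting one vertex from a core leaves a $(2d-1)$-degenerate graph, so every core induces a $2d$-degenerate graph.

*Cores of bounded size.* Fix $d$, and suppose that for infinitely many $k$ there is a core $X$ whose size is bounded independently of $k$. For large such $k$, at least $n_k/2$ vertices are neither in $X$ nor adjacent to it. By the padding observation, they include an independent set of size at least $k/10$. This set and $X$ induce the required graph, for any $\theta\le1$.

If for every $t$ infinitely many $L_k$ contain $K_{t,t}$, then this argument applies to every $d$, since the vertex set of a $K_{2d,2d}$ contains a core. We may therefore fix $t$ such that $L_k$ is $K_{t,t}$-free for all large $k$. Set
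$$\eta=\frac1{3t},\qquad\zeta=\frac{\gamma\eta}2,\qquad\theta=\tfrac14\,8^{-2/\zeta},$$
and let $d\ge2t+2$. It remains to treat a $K_{t,t}$-free core $X$ whose size $s$ is as large as we please compared with $d$. From now on we work inside $X$.

*Removing the largest degrees.* Let $B_0$ be the set of vertices of degree above $s^{1-\eta}$. Then $|B_0|\le4ds^\eta$. At most $t|B_0|^t=O(s^{1/3})$ vertices have $t$ or more neighbors in $B_0$. Hence at most $ts+o(s)$ edges meet $B_0$, and $Y_0=X\setminus B_0$ satisfies $e(Y_0)\ge(d/2)|Y_0|$.

*Lowering the remaining degrees.* Put $\rho_j=8^{-j}d/2$. Suppose we have a nonempty set $Y_j\subseteq Y_0$ with
$$e(Y_j)\ge\rho_j|Y_j|,\qquad|Y_j|\le s^{1-j\zeta/2}. \tag{5.1}$$
This forces $j\le2/\zeta$. Let $B$ consist of the vertices of $Y_j$ with more than $s^\zeta$ neighbors in $Y_j$. Then $|B|\le4d|Y_j|s^{-\zeta}$. If $e(Y_j\setminus B)\ge\rho_j|Y_j|/2$, stop and put $Y=Y_j\setminus B$.

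Otherwise $B$ is nonempty, and the number of edges between $B$ and $Y_j\setminus B$ is at least
$$\rho_j|Y_j|/2-2d|B|\ge\rho_j|Y_j|/4.$$
Form $Y_{j+1}$ from $B$ and the $|B|$ vertices of $Y_j\setminus B$ that have the most neighbors in $B$. It has $2|B|$ vertices and at least $\rho_j|B|/4$ edges. So it satisfies (5.1) with $j+1$ in place of $j$.

The process must stop. It yields a nonempty $Y\subseteq Y_0$ that induces maximum degree at most $s^\zeta$ and satisfies $e(Y)\ge\theta d|Y|$.

*Restoring the order.* If $|Y|\ge s^{\eta/2}$, take the graph induced by $Y$. Otherwise $Y$ has at most $s^{1-\eta/2}$ neighbors in $X$, because it avoids $B_0$. At least $s/2$ vertices of $X$ are then neither in $Y$ nor adjacent to it. By degeneracy, they include an independent set of size at least $s/(4d+2)\ge s^{\eta/2}$. Take the graph induced by this set and $Y$.

In both cases the order is $n\ge s^{\eta/2}$, the maximum degree is at most $s^\zeta\le n^\gamma$, and all nonisolated vertices lie in $Y$. □

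Call a class of patterns *intractable* if for every polynomial-time algorithm there is a constant $C$ such that its ratio is at most $C/\kappa(H)$ on members $H$ with arbitrarily large $\kappa(H)$. In particular, an intractable class has no constant-factor approximation.

THEOREM 5.2. *Let $\mathcal H$ be a hereditary class of undirected graphs. If $\kappa$ is bounded on $\mathcal H$, then MAX QAP with patterns in $\mathcal H$ has a polynomial-time constant-factor approximation. Otherwise, assuming nonuniform Gap-ETH, $\mathcal H$ is intractable, even for symmetric 0–1 weights.*

*Proof.* The first statement follows from Theorem 2.3. For the second, fix an algorithm and take $T$ and $\gamma$ from Corollary 4.2. Take $H$ from Theorem 5.1, with $d$ large and $n$ sufficiently large in terms of $d$.

For every $k\le2d$, the density condition fails and all arcs are $k$-light. Since $H$ is $2d$-degenerate and $e(H)\ge\theta d\,v(H)>0$, we get
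$$\theta d\le\kappa(H)\le2d. \tag{5.2}$$
By Corollary 4.2, the ratio on $H$ is at most $2T/(\theta d)\le4T/(\theta\kappa(H))$. □

## 6. Directed patterns.

For directed patterns, the classification depends on whether the weights are balanced at each vertex.

### 6.1. Circulation weights.

The weight function is a *circulation* if every vertex has equal weighted in-degree and out-degree. In this case only the underlying graph of the pattern matters.

THEOREM 6.1. *For circulation weights, ratio $1/(112\kappa(H^s))$ is achievable in polynomial time. If $\kappa(H^s)$ is unbounded on a hereditary class of digraphs, then under nonuniform Gap-ETH the class is intractable, even for circulation weights.*

*Proof.* Put $k=\kappa(H^s)$. If $H^s$ satisfies the density condition, then $H$ has at least $n^2/(2k)$ arcs, and we obtain ratio $1/(2k)$ as before.

Otherwise, define $O$ and $I$ as in Theorem 2.3 but with the threshold $n/(2k)$. The arcs that avoid $O\cup I$ are $k$-light in $H^s$, so they split into $4k$ star forests. Run the same procedures, and let $S$ be the largest weight found. Since $D^+=D^-$, the arcs meeting $O\cup I$ carry weight at most $2D^+(|O|)+2D^-(|I|)\le64kS$. The other arcs carry at most $48kS$.

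For the lower bound, apply Theorem 5.1 to the hereditary class of underlying graphs. Each graph it gives is $H^s$ for some member $H$. All arcs of $H$ are $2d$-light, and (5.2) holds for both $H$ and $H^s$. Corollary 4.2 now applies as before, and symmetric weights are circulations. □

### 6.2. Arbitrary weights and given sizes of parts.

Say that a class *has light bicliques* if, for every $k$, some member has fewer than $n^2/k$ arcs and contains disjoint $k$-element sets $A$ and $B$ with all arcs from $A$ to $B$ present and $k$-light. Here $n$ is the order of that member.

LEMMA 6.2. *Under nonuniform Gap-ETH, every hereditary class of digraphs that has light bicliques is intractable.*

*Proof.* By Theorem 6.1 we may assume that $\kappa(H^s)\le k_0$ throughout the class. In a light biclique, (1.1) implies that either every $a\in A$ has $d^-(a)<n/k$ or every $b\in B$ has $d^+(b)<n/k$. Reversing all patterns and weights if necessary, assume that the first alternative occurs for infinitely many $k$.

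For such $k\ge2k_0$, the graph $H^s$ fails the density condition for $k_0$, and the vertices of $A$ have degree below $n/k_0$ in it. Thus $H^s[A]$ is $k_0$-degenerate.

Given integers $M$, $d$, and $z$, take $k$ very large. Choose an independent set $A'\subseteq A$ of size $M$ and a set $B'\subseteq B$ of size $d$. At least $n/2$ of the other vertices are nonadjacent to $A'$ and send no arc to $B'$. By the padding observation, they include an independent set of size $z$. Hence the class contains a pattern of order $M+d+z$ in which all arcs from $A'$ to $B'$ are present and every other arc has its tail in $B'$.

Consider an algorithm whose runs on 0–1 weights, with the output evaluated, have circuits of size $n^c$. Take $t$ from Lemma 3.1 for the exponent $3c$. Fix $d$, and let $N$ be large. Use the pattern just found with $M=d^{t+1}N$ and total order $n=N^2+N$. Its underlying graph is $d$-degenerate, it has $O(dn)$ arcs, and its arcs from $A'$ to $B'$ are $d$-light. Therefore its parameter $\kappa$ equals $d$.

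Given an $N$-vertex graph $G$, let $V$ consist of $N$ left copies and one right copy of each vertex. Whenever $ab\in E(G)$, put weight 1 on the arcs from the left copies of $a$ to the right copy of $b$. All other weights are 0. If $G$ has a clique of size $N^\delta\ge d^{t+1}+d$, then the optimum is at least $dM$.

Now let $G$ be $K_{t,t}$-free, and consider any bijection. The arcs leaving $B'$ carry weight at most $dN\le tM$. At most $td^t$ vertices of $G$ have $t$ or more neighbors whose right copies lie in the image of $B'$. The left copies of these vertices contribute at most $Ntd^{t+1}=tM$ to the arcs from $A'$ to $B'$. The remaining vertices in the image of $A'$ contribute at most $t$ each. So the optimum is at most $3tM$.

By Lemma 3.1, the ratio of the algorithm on this pattern is at most $3t/d$. □

Let $\mathcal F$ be any family of finite digraphs, with loops allowed. A *blow-up* of $F\in\mathcal F$ replaces each vertex of $F$ by a part of any size, possibly zero. It joins one vertex to another by an arc exactly when $F$ has the corresponding arc or loop. MAX QAP on these blow-ups is the problem of partitioning $V$ into parts of given sizes so as to maximize the weight of the arcs that follow $F$. If $\mathcal F$ consists of a single arc, this is the problem of [AHS01].

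Call a class *biclique-forcing* if for every $s$ there is $d$ with the following property. Whenever a member has disjoint nonempty sets $A$ and $B$ with at least $d(|A|+|B|)$ arcs from $A$ to $B$, those arcs contain a $K_{s,s}$.

THEOREM 6.3. *Let $\mathcal H$ be the class of all blow-ups of a family $\mathcal F$, or a hereditary biclique-forcing class of digraphs. If $\kappa$ is bounded on $\mathcal H$, then MAX QAP with patterns in $\mathcal H$ has a polynomial-time constant-factor approximation. Otherwise, assuming nonuniform Gap-ETH, $\mathcal H$ is intractable.*

*Proof.* Both kinds of class are hereditary. By Theorem 2.3 and Lemma 6.2, it suffices to find light bicliques when $\kappa$ is unbounded.

For blow-ups, take $H$ with $\kappa(H)>2k$. It has order $n>2k$, fewer than $n^2/(2k)$ arcs, and a $2k$-light arc $ab$. Replace each vertex by $k$ copies in the same part. This increases $|A(H)|/n^2$ and each ratio $d^\pm(u)/n$ by at most $1/n<1/(2k)$. The copies of $a$ and $b$ form the required biclique.

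For a biclique-forcing class, fix $s$ and take $H$ with $\kappa(H)>k$, where $k\ge s$ is large. Some nonempty set $X$ spans at least $k|X|/2$ light arcs. Classify these by which of $d^-(a)$ and $d^+(b)$ is below $n/k$. One of the two types accounts for at least half of them. By (1.1), that type consists of all arcs with tail in a certain set $A_0$ and head in a certain set $B_0$.

A random bipartition of $X$ now gives disjoint sets $A\subseteq A_0\cap X$ and $B\subseteq B_0\cap X$ with at least $k|X|/16$ arcs from $A$ to $B$. For large $k$, these arcs contain a $K_{s,s}$. Its arcs are $s$-light, and $H$ has fewer than $n^2/s$ arcs. □

For loopless families, the criterion involves only three vertices.

COROLLARY 6.4. *Assume nonuniform Gap-ETH, and let $\mathcal F$ be any family of loopless digraphs. The problem with given sizes of parts defined by $\mathcal F$ has a polynomial-time constant-factor approximation if and only if the following holds in every member. For each arc $ab$ and each third vertex $z$, either $az$ is an arc, or $zb$ is an arc, or both $bz$ and $za$ are arcs.*

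*Proof.* The condition passes to blow-ups, where it also holds trivially for $z\in\{a,b\}$. For every arc $ab$ it gives
$$d^+(a)+d^-(b)+\min\{d^-(a),d^+(b)\}\ge n.$$
So no arc is 3-light, and $\kappa\le3$. If $a,b,z$ violate the condition, give the parts of $a$ and $b$ size $k$, make the part of $z$ very large, and leave all other parts empty. This produces light bicliques, and Lemma 6.2 applies. □

For example, the directed triangle admits a constant factor. The directed path with two arcs does not, under the hypothesis, although by Theorem 6.1 it does for circulation weights.

### 6.3. The remaining case.

We have not classified all hereditary classes of digraphs for arbitrary weights. By Theorem 6.1 and Lemma 6.2, a class that our results leave open has unbounded $\kappa(H)$, bounded $\kappa(H^s)$, and no light bicliques.

A typical pattern of this kind has a large set $A$ and a smaller set $B$. It contains all arcs from $B$ to $A$, and a sparse biclique-free set of arcs of large average degree from $A$ to $B$. On the hosts constructed in section 4, the arcs leaving $B$ can outweigh the planted copy, so that reduction does not apply. We conjecture that these classes are intractable as well.
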